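# Through the Fourth Quadrant: Loss Spikes Let a Network Both Fit and Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear predictor can be forced to choose between fitting its training data and predicting well. Ranade and Sahai exhibited this in a spiked model with $d/\gamma^2\ll n\ll d/\gamma$, where accuracy costs training error of order $\rho^{-2}$ for $\rho=\gamma n/d$. They left open whether gradient descent on a ReLU network can avoid the choice. We show that it can, and that the price is a spike in the training loss.

For Gaussian data, a two-layer leaky ReLU network trained with one large step and then small steps converges to an exact interpolator with vanishing test error. This happens as soon as $n\to\infty$ and $n\gg d/\gamma^2$, and no learner ignorant of the spike direction succeeds earlier. More generally, we identify the limiting predictor for arbitrary covariance: annealing preserves an explicit fraction of what the large steps learned, and that fraction is zero for a linear activation. Stable descent, small initialization, and norm minimization at any fixed depth all fail while $n\ll d/\gamma$.

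With the output layer fixed, we also prove that the spike is needed, whatever the learning rates, batches, or loss function. An accurate run must either drive the per-example losses to order $\rho^{-2}$, which is tight, or move its training predictions a total distance of order $\rho^{-2}$. When $n\log n\ll\min(\sqrt d,d/\gamma)$, a diverging spike is required however long training lasts.

## 1 Introduction

A spike in the training loss is usually treated as an accident. Even where spikes accompany better test performance, it is natural to suspect that a gentler schedule would do as well. This paper gives a standard regression problem in which that suspicion is false.

The starting point is the *benign misfitting* of Ranade and Sahai [1]. Their inputs have one informative direction of variance $\gamma$ and $d$ nuisance directions of variance one. In the window

$$d/\gamma^2\ll n\ll d/\gamma, \tag{1}$$

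accurate linear predictors can be learned. All of them have training error of order at least $\rho^{-2}\to\infty$, where $\rho=\gamma n/d$. Good test error paired with bad training error is the *fourth quadrant* of the train–test plane.

Appendix E of [1] shows that a median of three linear predictors avoids this obstruction, so a small ReLU network can represent an accurate interpolator. It leaves open whether gradient descent from a standard initialization finds one.

The answer depends on the schedule. Take one very large step, which sends the training error to order $\rho^{-2}$, and then take small steps on the same data. A linear model returns to the minimum-norm interpolator and forgets the large step. A rectified network does not retrace its path. It reaches zero training error and keeps a constant fraction of what the step taught it. Theorem 4.1 computes this fraction for leaky ReLU networks on i.i.d. Gaussian data with any covariance, with one or both layers trained. A suitable step size then gives vanishing test error.

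The obstruction of [1] has nevertheless survived. It now constrains the training path instead of its endpoint. Theorem 5.1 shows that, for every sequence of per-example gradient steps on the first layer,

$$1-\sqrt{E_{\rm test}}\ \le\ C\big(\rho\cdot\mathrm{Peak}+\rho^2\cdot\mathrm{Travel}\big).$$

Here Peak measures the largest training predictions along the way, and Travel is the total distance they move. Theorem 5.3 shows that, for smaller samples, even unlimited travel cannot replace a spike.

The resulting separation is large. At $\gamma=\sqrt d$, the spiking schedule learns from any diverging number of samples in the window. Stable descent learns nothing from $o(\sqrt d)$ samples.

Section 2 shows the mechanism on one sample, and Section 3 sets up the general model. Sections 4 and 5 prove sufficiency and necessity. Sections 6 and 7 discuss scope and earlier work. Appendix A treats the plain ReLU on the exact design of [1]. Appendix B shows that the threshold $d/\gamma^2$ is optimal.

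## 2 A one-sample warm-up

This section is informal. Appendix A proves its conclusion.

Take one training point with spike coordinate $\sqrt\gamma$, nuisance energy $d$, and label $1$, where $\gamma\ll d\ll\gamma^2$. Let the network average many ReLU neurons arranged in *twins*. Twins share their initial weights and have output signs $+1$ and $-1$.

Consider twins that are active on the training point, with pre-activation $g>0$. A gradient step of rate $\eta$ sends them to $g+\ell$ and $g-\ell$, where $\ell\approx\eta d$. On a fresh point with label $y$, it moves them by only about $\pm\eta\gamma y$. A useful step therefore has $\eta\asymp1/\gamma$, and it overshoots the training label by order $d/\gamma$.

Now take small steps. The positive twin causes the overshoot, so it is pulled back. The negative twin is inactive and receives no gradient. It stays at $g-\ell$, where the training loss cannot see it.

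A fresh point still sees it. Half of the neurons are negative twins, half of those were moved, and half of those are active on the fresh point. The fresh prediction is therefore about $\eta\gamma y/8$. At $\eta=8/\gamma$ the network fits its training point and predicts correctly.

## 3 Nearly orthogonal geometry with many training samples

### 3.1 Setup

The examples $(x_i,y_i)_{i\le n}$ are i.i.d., with $x\sim\mathcal N(0,\Sigma)$. The label is $w^\star\cdot x$ plus independent centered Gaussian noise of fixed variance, possibly zero. Write $\|u\|_\Sigma^2=u^\top\Sigma u$ and normalize $\|w^\star\|_\Sigma=1$. Define

$$E_{\rm train}(f)=\frac1n\sum_i(f(x_i)-y_i)^2,\qquad E_{\rm test}(f)=\|f-w^\star\cdot x\|_{L^2}^2,$$

where $L^2$ refers to a fresh input. In particular, $1-\sqrt{E_{\rm test}(f)}\le\|f\|_{L^2}$. Put

$$D=\operatorname{tr}\Sigma,\qquad\gamma=\|\Sigma\|_{\rm op},\qquad\rho=\frac{\gamma n}{D},\qquad R=\frac{\gamma^2n}{\operatorname{tr}\Sigma^2}.$$

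Throughout Sections 3–5 we follow a sequence of problems in the *window*

$$\rho\to0,\qquad R\to\infty. \tag{2}$$

The *spiked model* has $\Sigma=\operatorname{diag}(\gamma,1,\dots,1)$ in dimension $d+1$, with $\gamma>1$ and $w^\star=e_1/\sqrt\gamma$. There (2) means (1) together with $n\to\infty$. For eigenvalues proportional to $k^{-a}$, with $k\le d$ and $\frac12<a<1$, it means $1\ll n\ll d^{1-a}$.

The network is

$$f(x)=\sum_{j=1}^ma_j\,\sigma(w_j\cdot x),\qquad\sigma(z)=\max(z,\beta z),\qquad\sigma'(0):=\beta.$$

The slope $\beta\in(0,1)$ is fixed unless we explicitly allow $\beta=0$. The neurons form $m/2$ independent pairs of twins. Twins share an initial weight drawn from $\mathcal N(0,\tau^2I/D)$. They have $a_j=s_j/\sqrt m$ with opposite signs $s_j=\pm1$, so initially $f=0$. The standard scale is $\tau=1$. Put $\alpha=\tau\sqrt m$.

A step of rate $\eta$ on a batch $B$ is a gradient step on $\frac1{2|B|}\sum_{i\in B}r_i^2$, where $r_i=f(x_i)-y_i$. The output layer is either fixed or trained at the same rate. Set $q=0$ if it is fixed, and $q=D/(\gamma^2n)$ if it is trained.

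**Assumption A.** $m\to\infty$, $\alpha\to\infty$, and $\alpha(\rho+q)\to0$. If the output layer is trained, also $\log m=o(n)$.

When the features have average variance at least one, $\operatorname{tr}\Sigma^2\ge D$, so $q\le1/R$. At the standard scale, Assumption A then holds whenever $1\ll m\ll\min(\rho^{-2},R^2)$. Wider networks are covered by taking $\tau$ smaller.

Constants $C$ may depend on quantities held fixed along the sequence, such as $\beta$. The symbols $O_P$ and $o_P$ refer to the data and the initialization.

### 3.2 Pushes and cross-talk

Rescale by $v_j=\sqrt m\,w_j$ and $b_j=\sqrt m\,a_j$, so that $f=\operatorname{avg}_jb_j\sigma(v_j\cdot x)$. Let $h_{ij}=v_j\cdot x_i$, with initial value $g_{ij}$. A step gives example $i$ the *push*

$$p_i=-\frac{\eta D}{|B|}\,r_i\,\mathbf 1\{i\in B\}.$$

Let $X$ have rows $x_i$, and put $Q=XX^\top/D-I$. Then there are coefficient vectors $c_j\in\mathbb R^n$, initially zero, such that

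$$v_j=v_j^0+X^\top c_j/D,\qquad h_j=g_j+c_j+Qc_j,\qquad\Delta c_{ij}=b_j\,p_i\,\sigma'(h_{ij}). \tag{3}$$

Here $\Delta$ denotes the change in one step. A trained output layer obeys $\Delta b_j=D^{-1}\sum_ip_i\sigma(h_{ij})$. We call $Qc_j$ the *cross-talk*.

Write $\|\cdot\|_n$ for the root mean square over $i\le n$. For an array, $\|\cdot\|$ is the root mean square over $(i,j)$. The *total push* so far is $\Pi=\sum_t\|p^t\|_n$.

**Lemma 3.1 (Gaussian geometry).** *With probability tending to one,*

$$\|Q\|_{\rm op}\le C\rho,\qquad\|X^\top c/D\|_\Sigma\le C\rho\|c\|_n\quad\text{for all }c\in\mathbb R^n. \tag{4}$$

*Moreover $\|g\|=O_P(\alpha)$. If $\log m=o(n)$, then $\max_j\|g_j\|_n\le2\alpha$ with probability tending to one.*

*Proof.* For a unit vector $u$, the form $u^\top XX^\top u$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\Sigma$. Bernstein's inequality and a $\frac14$-net of size $9^n$ give

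$$\|XX^\top-DI\|_{\rm op}\le C\big(\gamma n+\sqrt{n\operatorname{tr}\Sigma^2}\big)\le C\gamma n$$

with probability at least $1-2e^{-n}$. The same argument with squared eigenvalues gives $\|X\Sigma X^\top\|_{\rm op}\le C(\gamma^2n+\operatorname{tr}\Sigma^2)\le C\gamma^2n$. These bounds are (4). Given $X$, we have $g_j\sim\mathcal N(0,\alpha^2(I+Q))$. The last two claims follow from Markov's inequality and a $\chi_n^2$ tail bound. ∎

We work on these events from now on.

**Lemma 3.2 (Examples nearly decouple).** *Suppose the output layer is fixed. Then, for arbitrary pushes,*

$$\max_j|b_j-s_j|\le Cq,\qquad\max_j\|\Delta c_j\|_n\le2\|p\|_n, \tag{5}$$

$$\Delta f(x_i)=J_ip_i+\zeta_i,\qquad\beta^2/4\le J_i\le4,\qquad\|\zeta\|_n\le C(\rho+q)\|p\|_n. \tag{6}$$

*If the output layer is trained, impose Assumption A and fix $M$. Then (5) and (6) hold for all sufficiently large problems as long as $\Pi\le M/\rho$, with $C$ depending on $M$.*

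*Proof.* While every $|b_j|\le2$, the second bound in (5) follows from (3). In the trained case this gives $\|h_j\|_n\le2\alpha+4\Pi\le C/\rho$. Since $n/D=q\rho^2$,

$$|\Delta b_j|\le(n/D)\|p\|_n\|h_j\|_n\le Cq\rho\|p\|_n.$$

Summing proves the first bound. As $q\to0$, induction keeps $|b_j-s_j|\le\frac12$.

Write $\Delta\sigma(h_{ij})=\bar\sigma_{ij}\Delta h_{ij}$, where the secant slope $\bar\sigma_{ij}$ lies in $[\beta,1]$. The identity in (6) then holds with

$$J_i=\operatorname{avg}_jb_j^2\,\bar\sigma_{ij}\sigma'(h_{ij}),\qquad\zeta_i=\operatorname{avg}_j\Big[b_j\bar\sigma_{ij}(Q\Delta c_j)_i+\Delta b_j\,\sigma(h_{ij}+\Delta h_{ij})\Big].$$

The two parts of $\zeta$ have norms at most $C\rho\|p\|_n$ and $Cq\|p\|_n$. ∎

Two consequences are used repeatedly.

**Test predictions.** Replacing each $b_j$ by $s_j$ changes $f$ in $L^2$ by at most $Cq\operatorname{avg}_j\|v_j\|_\Sigma=O_P(q\alpha)$, uniformly in time. Since $\sigma$ is 1-Lipschitz and initially $f=0$, (4) gives

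$$\|f\|_{L^2}\le C\rho\|c\|+O_P(q\alpha). \tag{7}$$

**Small steps.** A *small step* on $B$ has rate $\delta|B|/D$, so that $p=-\delta r_B$. Here $r_B$ is the residual with its entries outside $B$ set to zero. For $\delta\le\frac14$ and large problems, (6) gives

$$\|r_B^{t+1}\|_n\le(1-\delta\beta^2/8)\,\|r_B^t\|_n. \tag{8}$$

Any number of consecutive small steps on $B$ therefore adds at most $8\|r_B^0\|_n/\beta^2$ to $\Pi$. Also $\|r\|_n\le\|y\|_n+5\Pi$ by (6). Hence small steps preserve $\Pi=O_P(1/\rho)$. In the trained case this is an induction: (8) up to time $t$ bounds the next push, which keeps Lemma 3.2 applicable.

## 4 A spike followed by annealing fits and generalizes

### 4.1 The retained fraction

Split the data into a fixed number $K$ of equal batches $B_1,\dots,B_K$. A *large step* has a deterministic rate $\eta=O(1/\gamma)$. For the small steps, let $\delta\to0$ along the sequence of problems, and choose $T$ with $\delta T\to\infty$. We consider two schedules.

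- **Step decay.** Take one large step on each batch in turn.
- **Warm restarts.** On each batch in turn, take one large step and then $T$ small steps.

Both finish with full-batch small steps, continued forever. At $K=1$ both are ordinary gradient descent with one large first step. Define

$$\kappa=\frac{(1+\beta)^2}4,\qquad\theta=\frac{(1-\beta)^3}{2(1+\beta)(1+3\beta^2)},\qquad u_k(s)=\big(I-(I-s\Sigma)^k\big)w^\star.$$

Thus $u_k(s)$ is the $k$th iterate of linear gradient descent at rate $s$ on the *population* loss.

**Theorem 4.1 (Annealing keeps a fraction $\theta$).** *Under Assumption A, with probability tending to one, the weights converge under either schedule. The limiting network $f_\infty$ fits every training label exactly. Moreover $\Pi=O_P(1/\rho)$ over the whole run, and $\|f_\infty-u\cdot x\|_{L^2}=o_P(1)$, where*

$$u=\theta\,u_K(\kappa\eta)\quad\text{for step decay},\qquad u=u_K(\theta\kappa\eta)\quad\text{for warm restarts}.$$

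*In the spiked model, warm restarts therefore give*

$$E_{\rm train}(f_\infty)=0,\qquad E_{\rm test}(f_\infty)=(1-\theta\kappa\eta\gamma)^{2K}+o_P(1).$$

*In particular, one large step of rate $1/(\theta\kappa\gamma)$ gives vanishing test error.*

Precise tuning is unnecessary. With restarts, any fixed value of $\theta\kappa\eta\gamma$ in $(0,2)$ makes the error decay geometrically in $K$. With step decay, any fixed value of $\kappa\eta\gamma$ in $(0,2)$ gives error close to $(1-\theta)^2$ for large $K$. That number tends to $\frac14$ in the ReLU limit $\beta\to0$, and to $1$ in the linear limit $\beta\to1$.

The proof has two parts. We first find where annealing leaves the coefficients $c_{ij}$. We then compute what those coefficients predict on a fresh point.

### 4.2 What annealing leaves behind

A pushed neuron moves at speed $\sigma'(h)$. The coordinate

$$\Psi(h)=h/\sigma'(h)=\min(h,h/\beta)$$

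removes this dependence. Both $\Psi$ and $\Psi^{-1}$ are Lipschitz, and $\sigma\circ\Psi^{-1}$ has slopes $1$ and $\beta^2$. A sequence $h^t$ *switches* at time $t$ if $\sigma'(h^t)\ne\sigma'(h^{t-1})$.

**Lemma 4.2 (Crossing the kink).** *Suppose $h^{t+1}=h^t+a^t\sigma'(h^t)+\xi^t$ for $0\le t<T$, where the $a^t$ all have the same sign. Then*

$$\Big|\Psi(h^T)-\Psi(h^0)-\sum_ta^t\Big|\le\frac1\beta\Big(\max_t|a^t|+4\sum_t|\xi^t|\Big).$$

*Proof.* We have

$$\Psi(h^{t+1})-\Psi(h^t)=a^t+\frac{\xi^t}{\sigma'(h^t)}+h^{t+1}\Big(\frac1{\sigma'(h^{t+1})}-\frac1{\sigma'(h^t)}\Big).$$

It remains to sum the landing distances $|h^{t+1}|$ over the switches. Suppose $a^t\le0$; the other case is symmetric. The total upward movement is then at most $U=\sum_t|\xi^t|$, so upward switches contribute at most $U$. A downward switch that is followed by another switch must have its landing distance climbed back in between. These contribute at most $U$ in total. A final downward switch contributes at most $\max_t|a^t|+U$. ∎

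Call a vector or array *negligible* if its root mean square is $o_P(1/\rho)$. Write $\approx$ for equality up to a negligible term. The labels and $g$ are negligible. So is the cross-talk while $\Pi=O_P(1/\rho)$, and then $h\approx c$.

Let $\chi_{ij}=\sigma'(g_{ij})\in\{1,\beta\}$, and define

$$\lambda=\frac{\beta(1-\beta)^2}{1+3\beta^2},\qquad\phi(a,\chi)=\Psi^{-1}\big(\Psi(a\chi)-(1+\lambda)a\big).$$

The function $\phi$ is positively homogeneous in $a$. Since $\beta\lambda<1-\beta$, its values are:

| | $\chi=1$ | $\chi=\beta$ |
|---|---|---|
| $a=1$ | $-\beta\lambda$ | $-\beta(1-\beta+\lambda)$ |
| $a=-1$ | $-(1-\beta-\beta\lambda)$ | $\lambda$ |

Summing over $s=\pm1$ and both values of $\chi$ gives

$$\sum_{s,\chi}s\,\sigma(\phi(s,\chi))=\beta(1-\beta)^2-(1+3\beta^2)\lambda=0, \tag{9}$$

$$\sum_{s,\chi}s\,\phi(s,\chi)=(1-\beta)^2-(1+3\beta)\lambda=\frac{(1-\beta)^3}{1+3\beta^2}. \tag{10}$$

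Equation (9) says that this configuration is invisible on its own training point. Equation (10) says that it still carries signal.

**Proposition 4.3 (The annealed configuration).** *Impose Assumption A. Suppose that $\Pi=O_P(1/\rho)$ and that $c_{ij}\approx s_j\ell_i\chi_{ij}$ on a set $B$ of examples, where $\frac1n\sum_{i\in B}\ell_i^4=O_P(\rho^{-4})$. After $T$ small steps on $B$, the residual $r_B$ is negligible and*

$$c_{ij}\approx\phi(s_j\ell_i,\chi_{ij})\quad\text{on }B.$$

*Proof.* Count time from the first small step, and restrict throughout to $i\in B$. The claim about $r_B$ follows from (8), because $\|r^0\|_n=O_P(1/\rho)$ and $\delta T\to\infty$.

*The pushes essentially keep their sign.* By (6), $r_i^{t+1}=(1-\delta J_i^t)r_i^t+\zeta_i^t$. Let $\hat r_i^t$ solve this recursion with the same $J_i^t$ and the same initial value, but without $\zeta$. It has constant sign and nonincreasing magnitude. Summing a geometric series gives

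$$\delta\sum_t|r_i^t-\hat r_i^t|\le\frac4{\beta^2}\sum_t|\zeta_i^t|.$$

*Each example has one degree of freedom.* By (3), $h_{ij}^{t+1}=h_{ij}^t-s_j\delta\hat r_i^t\,\sigma'(h_{ij}^t)+\xi_{ij}^t$, where

$$|\xi_{ij}^t|\le|b_j^t-s_j|\,|p_i^t|+\delta|r_i^t-\hat r_i^t|+|(Q\Delta c_j^t)_i|.$$

By (4)–(6), the array $\sum_t|\xi_{ij}^t|$ has norm $O_P((\rho+q)/\rho)$, so it is negligible. The vector $\delta|r_i^0|$ is negligible because $\delta\to0$. Put $z_i=\delta\sum_{t<T}\hat r_i^t$. Lemma 4.2 gives

$$h_{ij}^T\approx\Psi^{-1}\big(\Psi(s_j\ell_i\chi_{ij})-s_jz_i\big). \tag{11}$$

*Fitting the label determines it.* Let

$$F_i(z)=\operatorname{avg}_js_j\,\sigma\circ\Psi^{-1}\big(\Psi(s_j\ell_i\chi_{ij})-s_jz\big).$$

This function has slope at most $-\beta^2$. By (5) and (11), $F_i(z_i)\approx f(x_i)\approx0$.

Let $\pi_i$ be the fraction of pairs with $g_{ij}>0$. By (9), $|F_i((1+\lambda)\ell_i)|\le C|\ell_i|\,|\pi_i-\frac12|$. This is negligible by Cauchy–Schwarz, since $\mathbb E(\pi_i-\frac12)^4=O(m^{-2})$. The slope bound now gives $z_i\approx(1+\lambda)\ell_i$. Substitute this into (11) and use $c\approx h$. ∎

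### 4.3 From coefficients to fresh predictions

Let $\varphi(a,\chi)$ be a fixed function that is positively homogeneous in $a$. Define its *gain* by $G(\varphi)=\frac14\sum_{s,\chi}s\,\varphi(s,\chi)$. The profile $a\chi$ written by a large step has gain $(1+\beta)/2$. By (10), the annealed profile $\phi$ has gain $\theta(1+\beta)/2$.

**Lemma 4.4 (Fresh points see only the gain).** *Impose Assumption A, and suppose $\Pi=O_P(1/\rho)$. Let $u^0,\dots,u^{k-1}$ be deterministic vectors of bounded $\Sigma$-norm. Put*

$$\ell_i=\frac{\eta D}{|B_l|}\,(y_i-u^{l-1}\cdot x_i)\qquad(i\in B_l,\ l\le k). \tag{12}$$

*Suppose $c_{ij}\approx\varphi(s_j\ell_i,\chi_{ij})$ on these batches and $c_{ij}=0$ elsewhere. Then*

$$\Big\|f-\frac{1+\beta}2\,\mu\cdot x\Big\|_{L^2}=o_P(1),\qquad\mu:=\eta\,G(\varphi)\sum_{l\le k}\Sigma(w^\star-u^{l-1}).$$

*Proof.* By (4), the negligible part of $c$ contributes $o_P(1)$ to the weights in average $\Sigma$-norm. Put $e_i=y_i-u^{l-1}\cdot x_i$. The rest of batch $l$ contributes $\eta\operatorname{avg}_{i\in B_l}\varphi(s_je_i,\chi_{ij})\,x_i$ to $v_j$. Decompose

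$$\varphi(a,\chi_{ij})=G(\varphi)\,a+G'|a|+\psi(a)\operatorname{sgn}(g_{ij}),$$

where $G'$ is a constant and $|\psi(a)|\le C|a|$.

The first two terms give an i.i.d. average. Its mean is $s_jG(\varphi)\Sigma(w^\star-u^{l-1})$, because $\mathbb E[|e|x]=0$ by symmetry. Its variance in $\Sigma$-norm is at most

$$\frac Cn\,\mathbb E[e^2\,x^\top\Sigma x]\le\frac{C\operatorname{tr}\Sigma^2}n=\frac{C\gamma^2}R.$$

For the third term, condition on the data. The signs are centered. Their covariance is $\frac2\pi\arcsin$ applied entrywise to the correlation matrix of $I+Q$. This is a convex combination of Hadamard powers of that matrix, so its operator norm is at most $3$ by the Schur product theorem. The conditional second moment of the third average is therefore at most

$$\frac3{|B_l|^2}\sum_{i\in B_l}\psi(s_je_i)^2\,x_i^\top\Sigma x_i=O_P(\gamma^2/R).$$

Since $\eta=O(1/\gamma)$, we obtain $\operatorname{avg}_j\|v_j-v_j^0-s_j\mu\|_\Sigma=o_P(1)$. Replacing $b_j$ by $s_j$ costs $O_P(q\alpha)=o_P(1)$. Hence $f$ is within $o_P(1)$ in $L^2$ of

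$$\frac1m\sum_{\rm pairs}\big[\sigma(v_j^0\cdot x+\mu\cdot x)-\sigma(v_j^0\cdot x-\mu\cdot x)\big].$$

For fixed $x$, the summands are independent and bounded by $2|\mu\cdot x|$. Their mean is $(1+\beta)\mu\cdot x$, because $v_j^0$ is symmetric and $\sigma(z)-\sigma(-z)=(1+\beta)z$. The expected squared $L^2$ deviation from $\frac{1+\beta}2\mu\cdot x$ is thus $O(\|\mu\|_\Sigma^2/m)=o(1)$. ∎

*Proof of Theorem 4.1.* For step decay, put $u^k=u_k(\kappa\eta)$ and $\varphi(a,\chi)=a\chi$. For restarts, put $u^k=u_k(\theta\kappa\eta)$ and $\varphi=\phi$. We show by induction that the hypotheses of Lemma 4.4 hold after $k$ batches. In both cases the sum defining $\mu$ telescopes, and the lemma gives $\|f-u^k\cdot x\|_{L^2}=o_P(1)$. The case $k=0$ is trivial.

*The next large step.* Before $B_k$ is used, the network is independent of it. By the induction hypothesis and conditional Markov's inequality, the large step has $p\approx\ell$ on $B_k$, with $\ell$ as in (12). The variables $\rho\ell_i$ are centered Gaussians of bounded variance. Hence $\Pi$ remains $O_P(1/\rho)$, and the fourth-moment condition of Proposition 4.3 holds.

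Just before this step, $h_{ij}=g_{ij}+(Qc_j)_i$ on $B_k$. The cross-talk has root mean square $O_P(1)$. Given $X$, each $g_{ij}$ is Gaussian with standard deviation at least $\alpha/2$. Comparing both with $\sqrt\alpha$ shows that $\sigma'(h_{ij})\ne\chi_{ij}$ for only an $O_P(\alpha^{-1/2})$ fraction of the indices $(i,j)$. Cauchy–Schwarz and (5) then give, after the step,

$$c_{ij}\approx s_j\ell_i\chi_{ij}\quad\text{on }B_k.$$

For restarts, now apply Proposition 4.3 to $B_k$. Coefficients on other batches do not change, so the induction is complete.

*The final phase.* Under restarts, the residual on each batch is negligible after its own annealing. Later batches change it only through $\zeta$ in (6), whose sum is negligible. Thus the full residual is negligible when the final phase begins.

Under step decay, apply Proposition 4.3 to the whole sample for the first $T$ final steps. This makes the full residual negligible. It also replaces $a\chi$ by $\phi$, which multiplies the gain by $\theta$.

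In both cases, (8) shows that the residual tends to zero and that the remaining pushes sum to $o_P(1/\rho)$. The weights therefore converge, and $c$ changes negligibly. Lemma 4.4 identifies the limit. ∎

## 5 The spike is necessary

Could a different schedule reach a good network quietly? In Sections 5.1 and 5.2 the output layer is fixed, and a *run* is any finite sequence of push vectors $p^t\in\mathbb R^n$ acting through (3). The pushes may depend on anything, including $w^\star$. This covers gradient descent and SGD with arbitrary learning rates, batches, loss functions, norm clipping, example weights, and label noise. Assumption A is not needed for these two sections.

For a run of $T$ steps, define

$$H_i=\max_{t\le T}|f_t(x_i)|,\qquad\mathrm{Peak}=\|H\|_n,\qquad\mathrm{Travel}=\sum_{t<T}\|f_{t+1}(X)-f_t(X)\|_n.$$

### 5.1 The linear obstruction becomes a bound on the peak

**Theorem 5.1 (Peak–travel inequality).** *Suppose $\log n=o(m)$, and let the initialization scale $\tau>0$ be arbitrary. With probability tending to one, every run satisfies*

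$$1-\sqrt{E_{\rm test}(f_T)}\ \le\ \|f_T\|_{L^2}\ \le\ C\big(\rho\cdot\mathrm{Peak}+\rho^2\cdot\mathrm{Travel}\big),$$

*where $C$ depends only on $\beta$. Consequently, for fixed $\varepsilon<1$, runs with $E_{\rm test}\le\varepsilon$ and $\mathrm{Travel}=o(\rho^{-2})$ have*

$$\frac1n\sum_i\max_t\,(f_t(x_i)-y_i)^2\ \ge\ \frac{(1-\sqrt\varepsilon)^2-o_P(1)}{C^2\rho^2}. \tag{13}$$

Up to its constant, (13) is the fourth-quadrant bound of [1], with each final loss replaced by a peak loss. It is tight, because the runs of Theorem 4.1 have $\mathrm{Peak}\le\mathrm{Travel}\le5\Pi=O_P(1/\rho)$.

The proof uses the fact that a neuron cannot accumulate small gains indefinitely. Away from the kink its motion is reversible, and at the kink its position is pinned down.

**Lemma 5.2 (Bounded pushes leave bounded coefficients).** *Allow $\beta\in[0,1)$. Suppose*

$$h^t=g+c^t+e^t,\qquad c^{t+1}=c^t+(z^{t+1}-z^t)\,\sigma'(h^t),\qquad c^0=e^0=z^0=0,$$

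*with $|z^t|\le Z$ and $|e^t|\le V$ for $t\le T$. Then $|c^t|\le5Z+4V$ for $t\le T$. If a switch occurs by time $T$, then $|g|\le Z+V$.*

*Proof.* Up to and including the first switch, $c^t=\sigma'(g)z^t$. Thus a switch requires $|g|\le Z+V$, and without one $|c^t|\le Z$. Otherwise let $u\le t$ be the latest switch. Then $|h^u|\le|h^u-h^{u-1}|\le2Z+2V$, so $|c^u|\le3Z+4V$. Finally, $c^t-c^u=\sigma'(h^u)(z^t-z^u)$. ∎

*Proof of Theorem 5.1.* By Hoeffding's inequality, we may assume that every example has $g_{ij}\le0$ for at least a third of the pairs. By (6), $\Pi\le C\cdot\mathrm{Travel}$. Let $V_{ij}=\sum_t|(Q\Delta c_j^t)_i|$ and $\bar V_i=\operatorname{avg}_jV_{ij}$. By (4),

$$\|\bar V\|_n\le\|V\|\le C\rho\cdot\mathrm{Travel}. \tag{14}$$

Fix $i$. Put $z^t=\sum_{u<t}p_i^u$, $Z=\max_t|z^t|$, and $P=\max_t|p_i^t|$. In the proof of Lemma 3.2, a fixed output layer gives $J_i\ge\beta^2$ and $|\zeta_i|\le\bar V_i$. Hence $\beta^2P\le2H_i+\bar V_i$.

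Choose a time at which $|z^t|=Z$. Interchanging the twins if necessary, assume $z^t=Z$. Consider one pair, with initial pre-activation $g$ and current pre-activations $h_+$ and $h_-$. Let $\epsilon$ be $P$ plus the two values of $V_{ij}$ for this pair.

*The negative twin has moved down.* Concavity of $\Psi$ gives $\Delta\Psi(h)\le\Delta h/\sigma'(h)$ at every step. Summing,

$$\Psi(h_-)\le\Psi(g)-Z+C\epsilon.$$

*The positive twin has not followed it.* If it never switched, then $h_+\ge g-\epsilon$. If it did, then $g\le Z+\epsilon$ by Lemma 5.2. In that case it was within $\epsilon$ of the kink at its latest switch, and its net push since then is nonnegative. Hence $h_+\ge-2\epsilon$.

For $g\le0$, these facts give $\sigma(h_+)\ge\sigma(g)-C\epsilon$ and $\sigma(h_-)\le\sigma(g)-\beta^2Z+C\epsilon$. For $g>0$, they give $\sigma(h_+)\ge(g-Z)_+-C\epsilon$ and $\sigma(h_-)\le(g-Z)_++C\epsilon$. Summing over pairs,

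$$H_i\ge\beta^2Z/6-C(P+\bar V_i).$$

Therefore $Z\le C(H_i+\bar V_i)$. Lemma 5.2, applied with $s_jz^t$, now gives $|c_{ij}|\le C(H_i+\bar V_i+V_{ij})$. Combine this with (14) and (7). The bound (13) follows because $\|y\|_n=O_P(1)$. ∎

### 5.2 Unlimited training time

Theorem 5.1 leaves room for a very long run with small oscillations. The next result excludes it when the cross-talk is small on every example.

**Theorem 5.3 (Patience does not replace a spike).** *Allow $\beta\in[0,1)$. Suppose $\log n=o(m)$ and*

$$n\log n\,\sqrt{\operatorname{tr}\Sigma^2}=o(D). \tag{15}$$

*There is an absolute constant $c_*>0$ such that, with probability tending to one, every run of any length with $E_{\rm test}(f_T)\le\varepsilon<1$ has*

$$\max_iH_i\ \ge\ c_*\min\Big\{\alpha,\ \frac{1-\sqrt\varepsilon}\rho\Big\}.$$

*Proof.* Each entry of $DQ$ is a centered Gaussian quadratic form with variance at most $2\operatorname{tr}\Sigma^2$. Subexponential tails and (15) give $\omega:=\max_i\sum_k|Q_{ik}|=o_P(1)$.

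For a small absolute constant $c_1$, Hoeffding's inequality gives the following for all $i$ simultaneously. At least $49\%$ of the pairs have $g_{ij}>2c_1\alpha$, and at most $1\%$ have $|g_{ij}|\le2c_1\alpha$.

Let $z_i^t=\sum_{u<t}p_i^u$. Let $Z_t$ and $A_t$ be the largest values of $|z_i^u|$ and $|c_{ij}^u|$ over all $i,j$ and $u\le t$. Cross-talk up to time $t$ is at most $\omega A_t$. Lemma 5.2 gives $A_t\le5Z_t+4\omega A_t$, so $A_t\le6Z_t$.

Suppose that $Z_{t-1}\le c_1\alpha$ and that example $i$ sets a new record at time $t$. By symmetry take $z_i^t=Z_t$. By Lemma 5.2, pairs with $|g_{ij}|>2c_1\alpha$ have not switched through time $t-1$. Their coefficients at time $t$ are therefore exactly $\pm\chi_{ij}Z_t$.

Up to an error $12\omega Z_t$, such a pair has $\sigma(h_+)-\sigma(h_-)\ge Z_t$ if $g_{ij}>0$, and a nonnegative difference otherwise. Each remaining pair has difference at least $-14Z_t$. Thus

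$$2f_t(x_i)\ge(0.49-0.14-12\omega)Z_t\ge Z_t/3.$$

If $\max_iH_i>c_1\alpha/6$, we are done. Otherwise induction gives $Z_t\le6\max_iH_i\le c_1\alpha$ for all $t$. Then $A_T\le36\max_iH_i$, and (7), which also holds for $\beta=0$, gives $1-\sqrt\varepsilon\le C\rho\max_iH_i$. ∎

In the spiked model, (15) reads $n\log n\ll\min(\sqrt d,d/\gamma)$. For $\gamma\ge\sqrt d$ this is the whole window up to a logarithm.

For example, take $\gamma=\sqrt d$, $n=d^{0.01}$, and $m=d^{0.97}$, at the standard scale and with a fixed output layer. Theorem 4.1 gives an accurate interpolator. By Theorem 5.3, every run that reaches test error $\frac12$ must at some time have training error of order at least $d^{0.96}$.

### 5.3 Descent, small initialization, and weight decay

The usual alternatives also fail when every layer is trained. Let $L=\frac12E_{\rm train}$, and let $N$ be the sum of the squares of all the original, unrescaled weights. Call full-batch gradient descent *stable* if, for a fixed $c_0>0$, its rates satisfy

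$$L_{t+1}\le L_t-c_0\eta_t\|\nabla L_t\|_2^2\quad\text{for all }t.$$

**Proposition 5.4.** *Each of the following has $E_{\rm test}=1+o_P(1)$.*

1. *Stable descent on one or both layers under Assumption A, uniformly over time.*
2. *Stable descent on both layers, at any width and uniformly over time, from any data-independent initialization, provided $N_0+\sup_t\eta_t=o(\gamma^{-1/2})$.*
3. *Any minimum-norm interpolator, and any minimizer of $L$ plus a positive multiple of $N$, among bias-free leaky ReLU networks of fixed depth with hidden widths at least two.*

*Proof.* Since $XX^\top\succeq(D/2)I$, the first-layer gradient alone gives

$$\|\nabla L\|_2\ge\beta\|a\|_2\,\|r\|_n\sqrt{D/(2n)}.$$

Put $\Delta_t=\|r^t\|_n-\|r^{t+1}\|_n\ge0$. Stability gives $c_0\eta_t\|\nabla L_t\|_2^2\le\|r^t\|_n\Delta_t$.

For (1), while $\|a\|_2\ge\frac12$ these two inequalities give $\|p^t\|_n\le8\Delta_t/(c_0\beta^2)$. By induction Lemma 3.2 applies throughout, and $\Pi\le C\|y\|_n$. Then (7) gives $\|f_t\|_{L^2}=o_P(1)$.

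For (2), they give $\eta_t\|a\|_2\|\nabla L_t\|_2\le C\sqrt{n/D}\,\Delta_t$. Homogeneity gives $\sum_jw_j\cdot\nabla_{w_j}L=a\cdot\nabla_aL$. Hence

$$N_{t+1}-N_t\le4\eta_t\|a\|_2\|\nabla L_t\|_2+\eta_t^2\|\nabla L_t\|_2^2\le C\sqrt{n/D}\,\Delta_t+\frac{\eta_t}{c_0}(L_t-L_{t+1}).$$

Always $\|f\|_{L^2}\le\sqrt\gamma\,N/2$, and so $L_0=O_P(1)$. Summing, and using $n/D=\rho/\gamma$, gives $\sup_tN_t=o_P(\gamma^{-1/2})$. Thus $\|f_t\|_{L^2}=o_P(1)$.

For (3), the minimum-norm linear interpolator $u$ has $\|u\|_2=O_P(\sqrt{n/D})$. Because $\sigma(z)-\sigma(-z)=(1+\beta)z$, a network with $k$ layers represents it with $N\le C\|u\|_2^{2/k}$. The networks in question have no larger norm. Bounding each layer by its Frobenius norm gives $\|f\|_{L^2}\le\sqrt\gamma\,N^{k/2}=O_P(\sqrt\rho)$. ∎

## 6 Discussion: the misfit moves into the path

In the window, a gradient step changes the predictions on its own examples about $1/\rho$ times more than those on fresh points. A linear predictor must display this imbalance in its final training error. A rectified network can store it in pre-activations that cancel or are switched off. The spike is the cost of putting it there.

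This limits what can be read from the final model. In Appendix A, the neurons that carry the learned signal are inactive on every training point. They contribute nothing to the training loss or to its Hessian. It also limits what can safely be suppressed. Under the hypotheses of Theorem 5.3 with $\alpha\to\infty$, a clipping rule or schedule that keeps the training predictions bounded prevents learning.

Several cases remain open. The positive results concern two layers and linear targets. For the plain ReLU, we prove the escape only on the orthogonal design. The spike lower bounds assume a fixed output layer and do not cover momentum or adaptive preconditioning. Outside (15), we do not exclude quiet runs with travel of order $\rho^{-2}$ or more.

## 7 Related perspectives

**Linear misfitting.** The window, the ratio $\rho$, and the calibrating role of large fresh steps come from Ranade and Sahai [1]. They also announce a Gaussian version of their linear results. Inflating the interpolator [2] and negative-shifted gradient descent [3] correct the same attenuation within the linear class. They do so by giving up interpolation.

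**Large rates followed by decay.** Li, Wei, and Ma [4] prove a benefit of annealing on a constructed two-pattern distribution, using noisy gradient updates. Nakkiran [5] gives a convex example in which the compared runs stop at a common positive training loss. Lu, Wu, Yang, and Zou [6] show that sustained oscillation teaches a squared-ReLU network a weak feature. These works compare particular large-rate and small-rate procedures. Here the advantage survives convergence to zero loss, has an exact value, and reaches the optimal sample threshold. The converses range over all schedules. Theorem 5.3 also shows that the accumulation of bounded oscillations in [6] does not occur in its setting.

**Catapults.** Lewkowycz et al. [7] identified the catapult phase, and Zhu et al. [8] connect catapults empirically to better generalization. The closest antecedent of Section 5 that we know is Gess and Heydecker [9]. In a shallow model of SGD, they show that large spikes are, up to exponentially unlikely events, the only way to leave the lazy regime and reduce curvature. Our bounds concern test error and hold simultaneously for all push sequences.

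**One large step.** Damian, Lee, and Soltanolkotabi [10] and Ba et al. [11] learn features with one large first-layer step and then fit the output layer. We keep training the same weights on the same examples. The issue is how much of the step that training undoes.

**Techniques.** Twin initialization is a standard device; see [12]. Leaky ReLU networks on nearly orthogonal data are analyzed for classification in [13, 14], and [14] tracks coefficients on the training inputs as in (3). Proposition 5.4(1) is a path-length argument in the style of Oymak and Soltanolkotabi [15].

## Appendix A The plain ReLU on the stylized design

This appendix uses the model of [1]. Each input has spike coordinate $\sqrt\gamma$ and label $1$, and $x_i\cdot x_k=\gamma+d\,\mathbf 1\{i=k\}$. Test points follow the spiked model. Here $\rho=\gamma n/d\to0$ and $R=\gamma^2n/d\to\infty$, and $n$ may stay bounded.

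**Proposition A.1.** *Let $\beta=0$, fix the output layer, and draw the twin weights from $\mathcal N(0,I/d)$. Suppose $m\to\infty$, $\log n=o(m)$, and $m^2\rho\to0$. Run full-batch gradient descent with one step of rate $8/\gamma$ and all later steps of rate $\delta n/d$, where $\delta\to0$. With probability tending to one, it converges to an exact interpolator, and this limit has $E_{\rm test}=o_P(1)$.*

*Proof.* Use (3) with $D=d$, so that $(Qc_j)_i=\rho\operatorname{avg}_kc_{kj}$. With probability tending to one, all $|g_{ij}|\le m$, and every example has $g_{ij}>0$ for at least a third of the pairs. Put $\ell=8/\rho$, and let $\pi_j$ be the fraction of examples with $g_{ij}>0$. After the large step,

$$h_{ij}^0=g_{ij}+s_j\big(\ell\,\mathbf 1\{g_{ij}>0\}+8\pi_j\big).$$

The negative twins are now inactive on every example and never move again. The residuals lie in $[\ell/7,\ell]$.

*Convergence.* Split a small step into two parts. The first lowers the active pre-activations of example $i$ by $\delta r_i$. The second adds cross-talk of size at most $\delta\rho\|r\|_\infty$. Thus

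$$r_i^{t+1}=(1-\delta J_i)r_i^t+\zeta_i,\qquad0\le J_i\le\tfrac12,\qquad|\zeta_i|\le\delta\rho\|r^t\|_\infty.$$

Here $mJ_i$ is at least the number of neurons active both before and after the first part.

Set $M_0=\ell$. Let $M_{t+1}=(1-\delta/7)M_t$ while $M_t>8m$, and $M_{t+1}=(1-\delta/(2m))M_t$ afterwards. We show by induction that $\|r^t\|_\infty\le M_t$. Under this hypothesis, the accumulated cross-talk is at most $\rho(7\ell+16m^2)\le57$.

For $\delta t\le\frac12\log\ell$, we then have $r_i^t\ge(\ell/7)e^{-\delta t}-57>0$. The cross-talk after that time is at most $\rho(C\ell^{13/14}+16m^2)=o(1)$. Hence $r_i^t\ge-\frac12$ throughout.

Examples with $|r_i^t|\le M_t/2$ satisfy the next bound automatically. For the others there are two cases. In both, the highest pre-activation on example $i$ is at least $2f(x_i)\ge1$.

- Suppose $M_t>8m$. Then $r_i^t>4m$, so $r_i$ has always been positive, since a residual that was once nonpositive cannot exceed $57$. The first part of each step has therefore mapped $h_+$ to $(h_+-\delta r_i)_+$, where $h_+=\max(h,0)$. With $z=\delta\sum_{u<t}r_i^u$, it follows that $|(h_{ij}^t)_+-(h_{ij}^0-z)_+|\le57$. The positive twins with $g_{ij}>0$ started within $m+8$ of the highest one. They are now at height at least $2f(x_i)-m-122>r_i^t$. Hence $J_i\ge\frac16$.
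- Suppose $M_t\le8m$. The highest neuron remains active through the first part, so $J_i\ge1/m$.

Since $m\rho\to0$, both cases give $|r_i^{t+1}|\le M_{t+1}$. Thus the residuals are summable, and the weights converge to an interpolator.

*Test error.* At the limit $h_{ij}\le m$. A coefficient of a positive twin decreases only while that neuron is active, and by at most $\delta\ell$ per step. Total cross-talk is at most $65$. Hence these coefficients satisfy $|c_{ij}|\le2m+65+\delta\ell=o(1/\rho)$.

Orthogonality gives $\|X^\top c/d\|_\Sigma^2\le\rho^2(1+1/R)\|c\|_n^2$. So the positive twins have moved by $o(1)$ in $\Sigma$-norm. On a fresh example $(x,y)$, negative twin $j$ has moved by $-8\pi_jy$, plus a nuisance term of $L^2$ norm at most $8/\sqrt R$. Up to $o(1)$ in $L^2$,

$$f(x)=\frac1m\sum_{\rm pairs}\big[\sigma(v_j^0\cdot x)-\sigma(v_j^0\cdot x-8\pi_jy)\big].$$

Given $x$, the summands are i.i.d. and bounded by $8|y|$. Each equals $8y\,\pi_j\mathbf 1\{v_j^0\cdot x>0\}$ unless $|v_j^0\cdot x|\le8|y|$, an event of vanishing probability. Finally,

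$$\mathbb E\big[\pi_j\mathbf 1\{v_j^0\cdot x>0\}\mid x\big]=\frac14+\frac1{2\pi}\operatorname{avg}_i\arcsin\frac{x_i\cdot x}{\|x_i\|_2\|x\|_2},$$

which tends to $\frac14$ in probability. Since $m\to\infty$ and $y$ is standard Gaussian, $\|f-y\|_{L^2}=o_P(1)$. ∎

## Appendix B No learner succeeds below the window

**Proposition B.1.** *In the Gaussian spiked model, let the spike direction be uniformly random and unknown. If $\gamma^2n/d\to0$, then every learner, linear or not, has $\mathbb E\,E_{\rm test}\ge1-C\gamma\sqrt{n/d}$.*

*Proof.* We may reveal the noiseless training labels $y\in\mathbb R^n$. Index the test example by $0$, and also reveal $|y_0|$. By rotation invariance, the inputs carry information about $y_0$ only through their Gram matrix. That matrix is $\gamma\tilde y\tilde y^\top+W$, where $\tilde y=(y_0,y)$ and $W$ is an independent standard Wishart matrix with $d$ degrees of freedom.

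Rotate the training indices so that $y=\|y\|_2e_1$. This preserves the law of $W$. The sign of $y_0$ now enters only through the entry $\gamma y_0\|y\|_2+W_{01}$.

The Schur complement of $W$ on the indices $\{0,1\}$ is Wishart with $d-n+1$ degrees of freedom and is independent of the other blocks. Given all other entries, $W_{01}$ is therefore a known shift of $\sqrt{S_0S_1}\,U$. Here $S_0$ and $S_1$ are known values of independent $\chi^2_{d-n+1}$ variables, and $U$ is one coordinate of a uniform unit vector in $\mathbb R^{d-n+1}$.

This conditional density is unimodal, with height at most $C\sqrt{d/(S_0S_1)}$. The two signs of $y_0$ thus give laws at total variation distance at most $C\gamma|y_0|\|y\|_2/\sqrt d$. It follows that the posterior mean of $y_0$ has second moment at most $C\gamma\,\mathbb E[|y_0|^3\|y\|_2]/\sqrt d\le C\gamma\sqrt{n/d}$. The Bayes error is one minus this second moment. ∎
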